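# The Price of Multiple Preconditioners in Asynchronous Training of Kernel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lock-free multi-GPU solver for kernel regression can avoid write conflicts by giving every GPU its own preconditioner. With a single preconditioner, interpolation lets SGD converge exponentially at a learning rate that does not depend on the condition number $\kappa$. With several preconditioners used in an arbitrary order, the known guarantee requires a learning rate up to $\kappa$ times smaller. We determine the true worst-case loss. If the preconditioners agree with a reference up to a factor $\Lambda$, and their order is independent of the mini-batches, the loss is
$$\kappa^{\sigma},\qquad \sigma=\Big(\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}\Big)^2 .$$
The upper bound allows any number of GPUs, stale gradients, and reads that are inconsistent across GPUs. The matching lower bound uses no delays, and every exponent below $\sigma$ is attained by a number of GPUs that does not grow with $\kappa$. For Nyström preconditioners we obtain exponential convergence with an iteration count independent of the delay, given a large enough Nyström sample.

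## 1. Introduction

Interpolating kernel machines are among the few overparameterized models whose training can be analyzed in full. The EigenPro solver [11] trains them on millions of samples by combining two facts. First, a Nyström preconditioner flattens the top of the spectrum, which makes large batches useful. Second, the gradient noise vanishes at the solution, so SGD converges exponentially with a large fixed learning rate [10]. The second property is called *variance reduction for free* (VRF).

Giri and Pandit [7] introduced AsyncEigenPro, which removes synchronization by giving each GPU a different preconditioner. Their main theorem gives error $\widetilde O(1/T^2)$ after $T$ iterations and a speedup of $\sqrt G$ on $G$ GPUs, while their experiments show nearly linear speedup. Their analysis, including an exponential bound stated in their appendix, replaces every GPU's preconditioner by a common one (their Lemma 5). It therefore leaves open the question raised by their design: does VRF survive when the preconditioner keeps changing?

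The proof of VRF measures the distance to the solution in the norm defined by the preconditioner. With multiple preconditioners, that norm can change at every iteration. One can use the training loss as the potential instead, but this costs a factor $\kappa$ in the learning rate [13]. We show that the true cost is a fractional power of $\kappa$, and we find the power.

### 1.1. Main contributions

1. **Convergence analysis:** Asynchronous SGD with arbitrarily many preconditioners converges exponentially. Switching costs at most a factor $\kappa^\sigma$, and the delay enters additively (Theorem 1). For EigenPro preconditioners one can take $\sigma=1/25$. For a smoothed variant the cost is a constant (Corollary 2).

2. **Matching lower bound:** The factor $\kappa^\sigma$ cannot be improved (Theorem 3). However small the mismatch, a fixed number of preconditioners can be polynomially slower together than any one of them alone.

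3. **Role of the assumptions:** If the order of the GPUs can react to the iterates, two GPUs force the full factor $\kappa$. If each preconditioner is tied to a data shard, the iteration can diverge at every learning rate (Proposition 4).

| Preconditioners | Delay | Iterations | Source |
|---|---|---|---|
| one | $0$ | $\kappa+\frac{\beta}{m\mu}$ | [10] |
| many | $0$ | $\kappa+\kappa\,\frac{\beta}{m\mu}$ | [13] |
| many | $\tau$ | $(\tau+1)\kappa+\kappa^\sigma\frac{\beta}{m\mu}$ | Theorem 1 |
| many | $0$ | at least $\kappa^\sigma\frac{\beta}{m\mu}$ | Theorem 3 |

Table 1. Worst-case iteration counts with a fixed learning rate, omitting logarithms and constants that depend on $\Lambda$. Here $m$ is the batch size, $\beta$ is the largest squared feature norm, and $\mu$ is the smallest eigenvalue of the Hessian.

### 1.2. Prior work

Ma, Bassily and Belkin [10] proved VRF in a fixed metric. Abedsoltan et al. [1] bound the Nyström sample size needed for one preconditioner to approximate the exact one.

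**Changing preconditioners:** The closest result is that of Meng et al. [13]. They prove exponential convergence under interpolation for any sequence of preconditioners with bounded eigenvalues. Their rate is stated through the strong growth constant, which is at most $\beta/\mu$ for least squares. This gives the second row of Table 1, to our knowledge the best previous bound for an arbitrary order. SketchySGD [6] rebuilds a randomized preconditioner from fresh samples and is analyzed with stagewise averaging. Distance-based analyses of variable metric methods restrict the total variation of the metric [4], which excludes persistent switching. With exact gradients, switching affects the exponential rate only through $\Lambda$ [16]. The slowdown studied here is thus caused by the sampling noise.

**Asynchronous SGD:** Delays in a fixed metric are analyzed in [2, 14]. We use the perturbed iterate viewpoint of [12] and the after-read ordering of [9].

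**Techniques:** Splitting least squares SGD into responses to individual noise terms is standard [8]. Our potential modifies the classical combination of squared distance and time-weighted loss [3]. The absence of a $\kappa$-free bound on these responses is related to Fackler's counterexample to Lions' maximal regularity problem [5].

## 2. Problem Formulation and Background

Let $(x_i,y_i)_{i=1}^n$ be the training data and $K$ a positive semidefinite kernel. Put $k_i=K(x_i,\cdot)$, and let $\mathcal H_n$ be the span of the $k_i$ in the RKHS. We assume that some $f^*\in\mathcal H_n$ interpolates the data. This is automatic if the kernel matrix is invertible. The covariance operator
$$\mathcal K=\frac1n\sum_{i=1}^n k_i\otimes k_i$$
is positive definite on $\mathcal H_n$. Its smallest eigenvalue is denoted $\lambda_{\min}$.

**Notation:** We write $\langle u,v\rangle_H=\langle u,Hv\rangle$ and $\|v\|_H^2=\langle v,v\rangle_H$. The symbol $\preceq$ is the semidefinite order. Between vectors or matrices, $\le$ is entrywise.

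**Definition 1** (Mismatch). Positive definite operators $\mathcal P_1,\dots,\mathcal P_G$ on $\mathcal H_n$ have mismatch $\Lambda>1$ with respect to a reference $\mathcal P$ if $\Lambda^{-1}\mathcal P\preceq\mathcal P_r\preceq\mathcal P$ for all $r$. We set
$$\sigma=\Big(\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}\Big)^2\in(0,1).$$

The reference is used only in the analysis. In its coordinates, put
$$\theta=\mathcal P^{-1/2}(f-f^*),\qquad \phi_i=\mathcal P^{1/2}k_i,\qquad P_r=\mathcal P^{-1/2}\mathcal P_r\mathcal P^{-1/2},\qquad H=\frac1n\sum_i\phi_i\phi_i^\top .$$
Then $\Lambda^{-1}I\preceq P_r\preceq I$, and $\|\theta\|_H^2$ is the mean squared training error. Let $L$ and $\mu$ be the largest and smallest eigenvalues of $H$. Let $\kappa=L/\mu$ and $\beta=\max_i\|\phi_i\|^2$.

### 2.1. Mechanics of Nyström preconditioning

GPU $r$ draws $n_0$ training points uniformly with replacement and forms their covariance operator $\mathcal K_r$. For a threshold $\lambda>0$, consider
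$$\mathcal P_r=\max(I,\mathcal K_r/\lambda)^{-1}\quad\text{(EigenPro)},\qquad \mathcal P_r=(I+\mathcal K_r/\lambda)^{-1}\quad\text{(smoothed)}, \tag{1}$$
where the maximum acts on eigenvalues. The first is the EigenPro preconditioner, specified by its threshold in place of its rank. In both cases the range of $\mathcal P_r-I$ lies in the span of the sampled $k_i$. A preconditioned mini-batch gradient therefore changes at most $m+n_0$ coefficients of $f=\sum_i\alpha_ik_i$.

## 3. Design of the Asynchronous Iteration

**Algorithm 1.** Every GPU keeps a private copy $\widehat f$ of the model and an append-only log that only it writes. Without waiting for the others, GPU $r$ repeats:

1. Read all logs and add the newly published updates to $\widehat f$.
2. Draw a batch $B$ of $m$ independent uniform indices from $\{1,\dots,n\}$.
3. Append $-\frac\eta m\mathcal P_r\sum_{i\in B}(\widehat f(x_i)-y_i)k_i$ to its log, and publish it by advancing its own counter.

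As in [7], there are no locks and no two GPUs write to the same location. There are two differences. Batches come from the whole dataset, for the reason given in Proposition 4. Also, a single update is seen either completely or not at all. Different logs are read at different moments, so reads remain inconsistent across GPUs.

Number the iterations in the order in which their reads finish. Let $r(t)$ be the GPU performing iteration $t$, and let $U_t$ be the set of earlier iterations that its read misses. Let $\theta_t$ be the error after adding all updates numbered below $t$. With $H_t=\frac1m\sum_{i\in B_t}\phi_i\phi_i^\top$,
$$\theta_{t+1}=\theta_t-\eta P_{r(t)}H_t\widehat\theta_t,\qquad \widehat\theta_t=\theta_t-\sum_{j\in U_t}(\theta_{j+1}-\theta_j). \tag{2}$$

## 4. Convergence Analysis

**Definition 2** (Schedule). The schedule is the sequence $(r(t),U_t)_{t\ge0}$. It has latency $\tau$ if $U_t\subseteq\{t-\tau,\dots,t-1\}$ for every $t$.

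**Assumption 1** (Independence). The mini-batches are independent of the schedule and the preconditioners.

The schedule is otherwise arbitrary. GPUs may change speed, leave and return. The assumption is natural for dense kernels, where the work in an iteration does not depend on which indices were drawn.

**Theorem 1** (Convergence with multiple preconditioners). *There are constants $c,C>0$, depending only on an upper bound for $\Lambda$, with the following property. Suppose that Assumption 1 holds, the latency is $\tau$, and*
$$\eta\le c\,\min\Big\{\frac1{L(\tau+1)},\ \frac{m}{\beta\kappa^\sigma}\Big\}. \tag{3}$$
*Then for every $T\ge0$, iteration (2) satisfies*
$$\mathbb E\|\theta_T\|^2\le C\kappa^\sigma\exp\Big(-\frac{\eta\mu T}{4\Lambda}\Big)\|\theta_0\|^2 .$$

The proof is in Appendix A.1. Nothing depends on $G$, so the theorem also covers a new preconditioner at every iteration.

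*Remark 1* (Dependence on delay). The bound has no residual variance term. At the largest learning rate in (3), relative error $\epsilon$ is reached after
$$O\Big(\Big[(\tau+1)\kappa+\kappa^\sigma\frac{\beta}{m\mu}\Big]\log\frac{C\kappa^\sigma}{\epsilon}\Big)$$
iterations. Latency up to $\beta\kappa^\sigma/(mL)$ costs only a constant factor.

**Corollary 2** (Nyström preconditioners). *Let $\beta_0=\max_iK(x_i,x_i)$ and $\lambda=\beta_0/(m(\tau+1))$. Assume $\lambda\ge\lambda_{\min}$, and put $\kappa_0=2\lambda/\lambda_{\min}$. Under Assumption 1, each statement below holds with probability at least $1-\delta$ over the Nyström samples, for a suitable fixed learning rate and any $\epsilon\le1/2$. All constants are absolute.*

*(a) With EigenPro preconditioners and $n_0\ge Cm(\tau+1)\log(2Gn/\delta)$, relative error $\epsilon$ is reached in $O\big(\kappa_0^{1/25}\frac{\beta_0}{m\lambda_{\min}}\log\frac{\kappa_0}\epsilon\big)$ iterations.*

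*(b) With smoothed preconditioners and $n_0\ge Cm(\tau+1)\log(2Gn/\delta)\log\kappa_0$, it is reached in $O\big(\frac{\beta_0}{m\lambda_{\min}}\log\frac1\epsilon\big)$ iterations.*

*Remark 2* (Linear speedup). In (b), the total number of sampled gradients matches the bound for sequential SGD and does not depend on $G$ or $\tau$. With $G$ equally fast GPUs, the number of iterations per GPU falls by a factor $G$. The Nyström size has to grow with the latency.

## 5. Lower Bounds

**Theorem 3** (The exponent is sharp). *Fix $\Lambda>1$ and $0<\sigma'<\sigma$. There are an integer $G$ and an unbounded set of values $\kappa$ with the following property. For every $m$ and every sufficiently large integer $\beta$, there are a dataset with $L=1$, $\mu=1/\kappa$ and $\|\phi_i\|^2=\beta$, a family of $G$ preconditioners with mismatch $\Lambda$, and a point $\theta_0\neq0$, such that for every $\eta>0$ some deterministic schedule with $\tau=0$ gives*
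$$\mathbb E\|\theta_T\|^2\to\infty\ \ \text{ if }\eta>\frac{Cm}{\beta\kappa^{\sigma'}},\qquad\quad \mathbb E\|\theta_T\|^2\ge e^{-4\eta\mu T}\|\theta_0\|^2\ \ \text{ otherwise.}$$
*Here $C$ depends only on $\Lambda$. If $G$ is allowed to depend on $\kappa$, the same holds with $\sigma'=\sigma$.*

Thus any fixed learning rate that is stable for all schedules needs $\Omega(\kappa^{\sigma'}\beta/\mu)$ sampled gradients to halve the error. Any one of the same preconditioners, used alone, needs $O(\beta/\mu)$ by [10].

*Remark 3* (Mechanism). Error in slowly decaying directions creates sampling noise in a fast direction. With one preconditioner this noise dies out quickly. A suitable sequence of preconditioners moves it into slow directions and multiplies its squared norm by $\kappa^\sigma$ on the way. Noise arrives at every step, so the construction runs many such sequences concurrently, and it reuses the same preconditioners at every time scale. The proof is in Appendix A.3.

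The two structural conditions of Theorem 1 are needed already for two points and two GPUs.

**Proposition 4** (Shards and reactive schedules). *Fix $\Lambda>1$. For all sufficiently small $\mu$, consider the two points $\phi_\pm=(1,\pm\sqrt\mu)$, with $m=1$ and $\tau=0$, so that $L=1$ and $\kappa=1/\mu$. There are preconditioners $P_\pm$ with mismatch $\Lambda$ such that, from $\theta_0=(0,1)$:*

*(a) If GPU $\pm$ samples only $\phi_\pm$, and the GPUs act in i.i.d. uniform order, then $\mathbb E\|\theta_T\|\to\infty$ for every $\eta>0$.*

*(b) If both GPUs sample both points, but $r(t)$ may depend on $\theta_t$, then some rule gives $\mathbb E\|\theta_T\|\to\infty$ for every $\eta\in[C/\kappa,1]$, where $C$ depends only on $\Lambda$.*

## 6. Discussion and Conclusion

In the worst case, the learning rate permitted by the sampling noise is of order $m/\beta$ for one preconditioner. It is smaller by a factor $\kappa^\sigma$ when preconditioners switch independently of the batches. It can be smaller by a factor $\kappa$ when the switching reacts to the batches. As $\Lambda\to1$ we have $\sigma\sim(\Lambda-1)^2/16$, so a relative accuracy of $O(1/\sqrt{\log\kappa})$ preserves VRF up to a constant.

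The lower bounds concern fixed learning rates and general preconditioners. We do not claim that Nyström sampling produces the bad families. The construction in Theorem 3 uses repeated data points and a large ratio $\beta/L$, and its number of GPUs may be large. The exact exponent for a given small $G$ remains open, as does the case of non-quadratic losses.

# APPENDICES

## A. Proofs

Auxiliary notation is local to each subsection. Constants $c,C$ may change from line to line.

### A.1. Proof of Theorem 1

Condition on the schedule and the preconditioners, and write $P_t$ for $P_{r(t)}$.

**Definition 3** (Free trajectory). A free trajectory from $z$ is a sequence with $\theta_0=z$ and
$$\theta_{t+1}=\theta_t-\eta P_tH\widehat\theta_t,\qquad \widehat\theta_t=\theta_t-\sum_{j\in U_t}(\theta_{j+1}-\theta_j)-\chi_tz,$$
for some schedule of latency $\tau$. Here $\chi_t\in\{0,1\}$ vanishes for $t\ge\tau$. The last term allows early reads to miss the initial displacement.

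**Lemma 5** (Response to one displacement). *Let $\rho=\mu/(4\Lambda)$. If $\eta L(\tau+1)\le c$, every free trajectory from $z$ satisfies*
$$\eta\sum_{t\ge0}e^{\rho\eta t}\|\widehat\theta_t\|_H^2\le C_1\kappa^\sigma\|z\|^2,\qquad \|\theta_t\|^2\le C_1\kappa^\sigma e^{-\rho\eta t}\|z\|^2 .$$
*The constants depend only on an upper bound for $\Lambda$.*

*Proof of Theorem 1.* Let $z_t=-\eta P_t(H_t-H)\widehat\theta_t$. By Assumption 1 these are martingale differences, and
$$\mathbb E\|z_t\|^2\le\frac{\eta^2\beta}m\,\mathbb E\|\widehat\theta_t\|_H^2. \tag{4}$$
By linearity, the solution of (2) is the sum of a free trajectory from $\theta_0$ and, for each $j$, a free trajectory from $z_j$ started at time $j+1$. Each summand is a deterministic linear image of its starting vector. Distinct summands are therefore uncorrelated. Put
$$Z_T=\|\theta_0\|^2+\sum_{j<T}e^{\rho\eta(j+1)}\mathbb E\|z_j\|^2 .$$
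Applying Lemma 5 to each summand gives
$$\eta\sum_{t\le T}e^{\rho\eta t}\mathbb E\|\widehat\theta_t\|_H^2\le C_1\kappa^\sigma Z_T,\qquad \mathbb E\|\theta_T\|^2\le C_1\kappa^\sigma e^{-\rho\eta T}Z_T .$$
The first inequality, (4) and $e^{\rho\eta}\le2$ yield
$$Z_T\le\|\theta_0\|^2+2C_1\kappa^\sigma\frac{\eta\beta}mZ_T .$$
For small $c$ in (3), this implies $Z_T\le2\|\theta_0\|^2$. The second inequality finishes the proof. □

*Proof of Lemma 5.* Rescale $H$ and $\eta$ so that $L=1$ and $\mu=1/\kappa$. Put $a=\Lambda^{-1/2}$ and $\Delta=\eta(\tau+1)\le1/4$.

Interpolate linearly, placing $\theta_t$ at time $s=1+\eta t$. During step $t$, define
$$u=-\dot\theta,\qquad y=\widehat\theta_t-\theta(s),\qquad g=H\theta,\qquad \widehat g=g+Hy,\qquad F=\|\theta\|_H^2 .$$
Then $u=P_t\widehat g$ and $\dot F=-2\langle u,g\rangle$. Set $u=0$ before time $1$.

The vector $y(s)$ is the integral of $u$ over a subset of $[s-\Delta,s]$, minus $\chi(s)z$, where $\chi$ vanishes after time $1+\Delta$. Hence
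$$\|y(s)\|^2\le2\Delta J(s)+2\chi(s)\|z\|^2,\qquad J(s)=\int_{s-\Delta}^s\|u\|^2. \tag{5}$$
The same bound holds with $H$-norms throughout.

**Step 1: exponential decay.** Since $a^2I\preceq P_t\preceq I$, the product $\langle u,\widehat g\rangle$ is at least $\|u\|^2$ and at least $a^2\|\widehat g\|^2$. Also $\|\widehat g\|^2\ge\frac12\|g\|^2-\|y\|^2$. Therefore
$$\dot F=-2\langle u,\widehat g\rangle+2\langle u,y\rangle_H\le-\tfrac12\|u\|^2-\tfrac{a^2}2\|g\|^2+3\|y\|^2 .$$
Define
$$\mathcal E(s)=F(s)+\frac1{2\Delta}\int_{s-\Delta}^s(s'-s+\Delta)\|u(s')\|^2ds',\qquad \mathcal D=\tfrac{a^2}2\|g\|^2+\tfrac12J .$$
We have $F\le\mathcal E\le F+J/2$, so $\mathcal D\ge2\rho\mathcal E$. By (5) and $\frac1{2\Delta}-6\Delta\ge\frac12$,
$$\dot{\mathcal E}\le-\mathcal D+6\chi\|z\|^2 .$$
It follows that
$$\mathcal E(s)\le e^{-2\rho(s-S)}\mathcal E(S)\qquad(s\ge S\ge2). \tag{6}$$
Moreover, $\frac d{ds}(e^{\rho s}\mathcal E)\le e^{\rho s}(-\mathcal D/2+6\chi\|z\|^2)$. Integrating and using (5),
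$$\int_1^\infty e^{\rho s}\big(\|g\|^2+\|y\|^2\big)ds\le C\|z\|^2. \tag{7}$$

**Step 2: a potential with the right exponent.** Put
$$w=u-a\widehat g,\qquad v=w+\frac\sigma s\theta,\qquad B=\frac{(1+a)^2}2\in[\tfrac12,2].$$
Since $\sigma=(1-a)^2/(1+a)^2$, we have $(1-a)^2=2B\sigma$ and $B(1-\sigma)=2a$.

For $p\in[a^2,1]$,
$$(p-a)^2-(1-a)^2p=(p-1)(p-a^2)\le0.$$
Applying this to the eigenvalues of $P_t$ gives
$$\frac{\|w\|^2}\sigma\le2B\langle u,\widehat g\rangle=-B\dot F+2B\langle u,y\rangle_H. \tag{8}$$
We also have the identities
$$\frac d{ds}\|\theta\|^2=-2aF-2a\langle\theta,y\rangle_H-2\langle\theta,w\rangle, \tag{9}$$
$$-2\langle\theta,w\rangle=\frac\sigma s\|\theta\|^2+\frac s\sigma\big(\|w\|^2-\|v\|^2\big).$$
Define $V(s)=s^{-\sigma}(\|\theta\|^2+BsF)$. Differentiate, and substitute these identities and (8). The terms in $\|\theta\|^2$, $F$ and $\dot F$ cancel, leaving
$$\dot V\le s^{1-\sigma}\Big(-\frac{\|v\|^2}\sigma+2\Big\langle Bu-\frac as\theta,\ y\Big\rangle_H\Big). \tag{10}$$

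Fix $S=2\kappa$, and write
$$[h]^2=\int_1^Ss^{1-\sigma}\|h(s)\|_H^2\,ds,\qquad M^2=\sup_{[1,S]}V+\frac1\sigma\int_1^Ss^{1-\sigma}\|v\|^2ds .$$
Then $\|z\|\le M$ and $[v]\le M$. Also $F\le2M^2s^{\sigma-1}$ on $[1,S]$, which gives $[\theta/s]\le\sqrt2M$. Since $V(1)\le3\|z\|^2$, integrating (10) yields
$$M^2\le6\|z\|^2+8\big([u]+\sqrt2M\big)[y]. \tag{11}$$

**Step 3: absorbing the delay.** The $H$-norm version of (5) gives
$$[y]\le2\Delta[u]+\|z\|. \tag{12}$$
Since $\frac d{ds}\|g\|^2=-2\langle u,g\rangle_H$, we have
$$\|u\|_H^2\le\|u-ag\|_H^2-a\frac d{ds}\|g\|^2 .$$
Multiply by $s^{1-\sigma}$, integrate by parts, and use (7). This gives $[u]\le[u-ag]+C\|z\|$.

Now $u-ag=aHy+v-\sigma\theta/s$, so $[u]\le[y]+CM$. Together with (12), this gives $[u]\le CM$. Inequality (11) becomes
$$M^2\le6\|z\|^2+C\Delta M^2+C\|z\|M .$$
For sufficiently small $\Delta$ we conclude that
$$M+[y]\le C\|z\|. \tag{13}$$

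**Step 4: conclusion.** On $[1,S]$, (13) gives $\|\theta\|^2\le Cs^\sigma\|z\|^2$. Substituting $w=v-\sigma\theta/s$ in (9) and using Young's inequality,
$$aF\le-\frac d{ds}\|\theta\|^2+\|y\|_H^2+\frac{3\sigma}s\|\theta\|^2+\frac s\sigma\|v\|^2 .$$
Integration and (13) give $\int_1^SF\le C\kappa^\sigma\|z\|^2$.

Next, $\|u\|\le\|\widehat g\|\le\sqrt F+\|y\|_H$. Hence (13) bounds both $F(S)$ and $J(S)$ by $C\kappa^{\sigma-1}\|z\|^2$. By (6) and $\rho S\le1/2$,
$$\kappa^{-1}\|\theta(s)\|^2\le F(s)\le C\kappa^{\sigma-1}e^{-2\rho s}\|z\|^2\qquad(s\ge S).$$
The estimates on the two time ranges prove the second claim of the lemma. They also give $\int_1^\infty e^{\rho s}F\le C\kappa^\sigma\|z\|^2$. The first claim follows from $\|\widehat\theta_t\|_H^2\le2F+2\|y\|^2$ and (7). □

### A.2. Proof of Corollary 2

We use the matrix Chernoff bound [15]. Let $X_j$ be independent positive semidefinite $d\times d$ matrices with $\|X_j\|\le R$ and $\sum_j\mathbb EX_j=I$. Then for $0<\varepsilon<1$,
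$$\Pr\Big(\Big\|\sum_jX_j-I\Big\|>\varepsilon\Big)\le2d\,e^{-\varepsilon^2/(3R)} .$$
Apply it to the matrices $n_0^{-1}(\mathcal K+\lambda I)^{-1/2}(k_i\otimes k_i+\lambda I)(\mathcal K+\lambda I)^{-1/2}$ for the points sampled by one GPU. Here $d\le n$ and $R\le2m(\tau+1)/n_0$.

Let $Q=\lambda(\mathcal K+\lambda I)^{-1}$ and $Q_r=\lambda(\mathcal K_r+\lambda I)^{-1}$. If $n_0\ge6\varepsilon^{-2}m(\tau+1)\log(2Gn/\delta)$, a union bound gives, with probability at least $1-\delta$,
$$(1+\varepsilon)^{-1}Q\preceq Q_r\preceq(1-\varepsilon)^{-1}Q\qquad\text{for all }r.$$

In case (a), $Q_r\preceq\mathcal P_r\preceq2Q_r$. Take $\varepsilon=1/17$ and $\mathcal P=2Q/(1-\varepsilon)$. Then $\Lambda=9/4$ and $\sigma=1/25$.

In case (b), $\mathcal P_r=Q_r$. Take $\varepsilon^2=1/(8\log\kappa_0)$ and $\mathcal P=Q/(1-\varepsilon)$. Then $\Lambda=\frac{1+\varepsilon}{1-\varepsilon}\le3$ and $\sqrt\sigma\le\frac{\Lambda-1}{\Lambda+1}=\varepsilon$, so $\kappa_0^\sigma\le2$.

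In both cases $L\le3\lambda$, $\mu\ge\lambda_{\min}/2$, $\kappa\le\kappa_0$ and $\beta\le3\beta_0$. Theorem 1 applies with $\eta=cm/(\beta_0\kappa_0^\sigma)$. □

### A.3. Proof of Theorem 3

Put $\gamma=1-1/\Lambda$, and write $\sigma(\gamma)$ for the corresponding exponent. The Hessian $H$ will be diagonal, and we call its entries *rates*. Every preconditioner will be $I-\gamma\Pi$, where $\Pi$ is a sum of matrices $ww^\top$ over nonnegative unit vectors $w$ with disjoint supports. Such a $\Pi$ is an orthogonal projection, so the mismatch is $\Lambda$.

We first study the flow
$$\dot\theta=-H\theta+\gamma\,\Pi(s)H\theta. \tag{14}$$
Its matrix has nonnegative off-diagonal entries. The flow therefore preserves nonnegativity and entrywise order. Deleting coordinates, or decreasing the nonnegative matrix $\gamma\Pi H$ entrywise, can only decrease a nonnegative solution. We refer to these facts as *comparison*.

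**Lemma 6** (Amplifier). *For each $\gamma\in(0,1)$ there is $c>0$ with the following property. For every integer $N\ge2$, there are a rational diagonal matrix $D$ with $N^{-1}I\preceq D\preceq I$, a nonnegative unit vector $b$, and a step function $w(s)$ on $[0,N)$ whose values are nonnegative unit vectors, such that the solution of*
$$\dot x=-Dx+\gamma\,ww^\top Dx,\qquad x(0)=b \tag{15}$$
*satisfies $\|x(N)\|^2\ge cN^{\sigma(\gamma)}$.*

*Proof.* Put $a=\sqrt{1-\gamma}$ and $\sigma=\sigma(\gamma)$. For a probability measure $\nu$ on $(0,1/2]$, let $D$ be multiplication by $\lambda$ on $L^2(\nu)$. Define
$$Z_j(s)=\int\lambda^je^{-2as\lambda}\,d\nu(\lambda),\qquad m_j=Z_j/Z_0 .$$
Let $h(s)$ be the positive root of
$$h^2+(1-a)^2m_1h=a(1-a)^2m_2. \tag{16}$$
Set $x(s)(\lambda)=\exp(\int_0^sh-as\lambda)$. Then $\omega=\dot x+Dx=(h+(1-a)\lambda)x$ is positive. Expanding both sides shows that (16) is equivalent to $\|\omega\|^2=\gamma\langle\omega,Dx\rangle$. Thus $x$ solves (15) with $w=\omega/\|\omega\|$ and $b\equiv1$, and
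$$\|x(N)\|^2=Z_0(N)\exp\Big(2\int_0^Nh\Big). \tag{17}$$

Take $d\nu\propto\lambda^{\sigma-1}d\lambda$. Comparison with the Gamma integral shows that, as $s\to\infty$, $Z_0(s)$ is of order $s^{-\sigma}$, and
$$sm_1\to\frac\sigma{2a},\qquad s^2m_2\to\frac{\sigma(\sigma+1)}{4a^2}$$
exponentially fast. Since $(1-a)^2/(4a)=\sigma/(1-\sigma)$, the limiting equation for $k=sh$ is
$$(1-\sigma)k^2+2\sigma^2k=\sigma^2(1+\sigma).$$
Its positive root is $k=\sigma$, and this root is simple. Hence $sh(s)\to\sigma$ exponentially fast, and $\int_0^Nh=\sigma\log N+O(1)$. The right side of (17) is therefore at least $cN^\sigma$.

For fixed $N$, (17) is continuous under weak convergence of $\nu$, because the $Z_j$ then converge uniformly on $[0,N]$. Losing a factor 2, we may take $\nu$ to have finitely many rational atoms. In the basis of normalized indicators of these atoms, $D$ is diagonal and all our vectors are nonnegative.

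By continuous dependence on coefficients, we may replace $w$ by a step function, losing another factor 2. Finally, replace $D$ by $D+N^{-1}I$. By comparison, the new solution is at least $e^{-s/N}$ times the old one. □

**Lemma 7** (Relay). *Let $p=2N+1$, and let $R\ge p$ be an integer. There is a system of the form (14) with rational rates in $[1/R,1]$, an input coordinate $e_0$ of rate $1$, and $p$ output coordinates of rate $1/R$, such that:*

1. *$\Pi(s)$ is a step function of period $p$.*
2. *$\Pi(s)e_0=0$ when the fractional part of $s$ is at least $1/2$.*
3. *Started from $e_0$ at any integer time $j$, the solution at time $j+p$ is at least $A$ on some output. Here $A^2=cN^{\sigma(\gamma)}$, and $c$ depends only on $\gamma$.*

*Proof.* For each residue $j$ modulo $p$, take a copy of the amplifier and an output $o_j$. Let $b^+=x(N)/\|x(N)\|$. At phase $\varphi=(s-j)\bmod p$, copy $j$ contributes the following unit vector to $\Pi(s)$:

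| Phase | Vector |
|---|---|
| $[0,1/2)$ | $(e_0+b)/\sqrt2$ |
| $[1/2,1)$ | none |
| $[1,N+1)$ | $w(\varphi-1)$ |
| $[N+1,p)$ | $(b^++o_j)/\sqrt2$ |

At any time at most one copy uses $e_0$, so the supports are disjoint. Properties 1 and 2 are immediate.

Start from $e_0$ at time $j$ and use comparison. The input is at least $e^{-\varphi}$, and all rates are at most 1. At phase 1, copy $j$ therefore holds at least $\frac\gamma{4e}b$. At phase $N+1$, it holds at least $\frac\gamma{4e}x(N)$. At phase $p$, its output is at least
$$e^{-N/R}\,\frac\gamma2\cdot\frac\gamma{4e}\int_0^N\langle b^+,De^{-sD}x(N)\rangle\,ds\ \ge\ \frac{\gamma^2}{8e^2}(1-e^{-1})\|x(N)\|,$$
where we used $D\succeq N^{-1}I$. □

To reuse preconditioners across time scales, a relay must tolerate interruptions. Call each interval $[j,j+1)$ a *cell*.

**Lemma 8** (Pauses). *Let $0<\delta<1$, and construct the relay for the parameter $\gamma'=\gamma(1-\delta)e^{-\delta}$. Run it with parameter $\gamma$ as follows. In each cell, use $\Pi=0$ for the first fraction $\delta$. Then play that cell of $\Pi(s)$, compressed into the remaining time. Property 3 still holds, with the value of $A$ obtained for $\gamma'$.*

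*Proof.* Let $\theta$ be the paused solution. For $s\in[j,j+1]$, put
$$d(s)=\delta(j+1-s),\qquad \widetilde\theta(s)=e^{d(s)H}\theta(s+d(s)).$$
Then $\widetilde\theta=\theta$ at both ends of each cell. Since the rates lie in $(0,1]$ and $0\le d\le\delta$,
$$\dot{\widetilde\theta}=-H\widetilde\theta+\gamma(1-\delta)\,e^{dH}\Pi(s)He^{-dH}\widetilde\theta\ \ge\ -H\widetilde\theta+\gamma'\Pi(s)H\widetilde\theta .$$
The claim follows by comparison. □

*Proof of Theorem 3.* Let $1/\delta\ge2$ be an integer, put $R=2p/\delta$, and take the relay of Lemma 8. We choose $\delta$ and $N$ at the end.

**Hessian and preconditioners.** Build a tree with $\ell$ levels. Level 1 is one relay, with input $e_0$. Every output of level $k<\ell$ is the input of a new relay at level $k+1$, whose rates are multiplied by $R^{-k}$. The rates agree on the shared coordinates. Call the $p^\ell$ outputs of level $\ell$ the *leaves*. They have the smallest rate $\mu=R^{-\ell}$, and $L=1$.

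Relays whose levels have the same parity occupy disjoint coordinates. For each value of the step function $\Pi$ and each parity, create one GPU whose projection equals that value on every relay of that parity. The number $G$ of GPUs does not depend on $\ell$.

**Schedule.** A level-$k$ cell has length $R^{k-1}$. A level-$k$ *round* consists of $2p$ such cells, and so has length $\delta R^k$.

- A level-1 round plays two periods of $\Pi$, without pauses, on the odd GPUs.
- For $2\le k\le\ell$, a level-$k$ round plays two periods with pauses, slowed by the factor $R^{k-1}$, on the GPUs of the parity of $k$. Each pause is filled by one level-$(k-1)$ round, which fits exactly.
- The full schedule has period $R^\ell$. Each period begins with a level-$\ell$ round and uses any fixed GPU afterwards. We regard a period as a level-$(\ell+1)$ cell.

A GPU acts on other relays besides the intended ones. This only adds nonnegative terms to (14). By comparison, each relay keeps property 3 during its own rounds.

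Call the second half of a level-1 cell *good*. A time is good in a level-$(k+1)$ cell if it is good in one of the first $p$ cells of the level-$k$ round that opens it. The good times in a period have total length $p^\ell/2$. At each of them, the active preconditioner fixes $e_0$ by property 2.

Start the flow from $e_0$ at a good time of a level-$k$ cell. We claim that at the end of the cell it is at least $\frac13(A/3)^{k-1}$ on some level-$k$ input, meaning a leaf if $k=\ell+1$.

For $k=1$ this holds because $e^{-1}>1/3$. For the induction step, the level-$k$ cell ends at an integer time $j\le p$ of its round. The relay delivers a factor $A$ to an output by time $j+p\le2p$. That output then decays at rate at most $R^{-k}$ for time at most $R^k$. This proves the claim.

Consequently, starting from $e_0$ at a good time of one period,
$$\text{some leaf is at least }\tfrac19(A/3)^\ell\text{ throughout the next period.} \tag{18}$$

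**Data.** Let $\beta\ge\operatorname{tr}H+1$ be an integer. Add coordinates with rational rates in $[1/2,1]$ until $\operatorname{tr}H=\beta$. All preconditioners act as the identity on them.

Define a random feature $\phi$ of squared norm $\beta$ as follows. For each leaf $o$, with probability $2\mu/\beta$, choose uniformly among three vectors at angles $0,\pi/3,2\pi/3$ in the plane of $e_0$ and $o$. This contributes $\mu(e_0e_0^\top+oo^\top)$ to $\mathbb E\phi\phi^\top$.

Since $p^\ell\mu\le1$, the remaining part $H'$ of $H$ is diagonal and nonnegative. For each coordinate $i$, choose $\sqrt\beta$ times the $i$th coordinate vector with probability $H'_{ii}/\beta$. All these probabilities are rational and sum to one. They define a finite dataset with repetitions and with Hessian $H$. Use the linear kernel and zero labels.

Conditionally on the plane of $o$, the vector $\phi\phi^\top\theta$ has covariance $\frac{\beta^2}8(\langle e_0,\theta\rangle^2+\langle o,\theta\rangle^2)$ times the identity on that plane. Indeed, its three centered values have equal lengths and are $2\pi/3$ apart. Write $|\theta|$ for the norm of the leaf coordinates. By the law of total covariance,
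$$\operatorname{Cov}(H_t\theta)\succeq\frac{\mu\beta}{4m}|\theta|^2\,e_0e_0^\top. \tag{19}$$

**Divergence.** Let $\theta_0$ be a leaf. At iteration $t$, use the GPU scheduled at time $\eta t$. Put
$$\Phi(t,j)=(I-\eta P_{t-1}H)\cdots(I-\eta P_jH),\qquad q_t=\mathbb E|\theta_t|^2 .$$
Orthogonality of the noise terms and (19) give
$$q_t\ge|\Phi(t,0)\theta_0|^2+\frac{\eta^2\mu\beta}{4m}\sum_{j<t}q_j\,|\Phi(t,j+1)P_je_0|^2. \tag{20}$$

The products $\Phi$ form the Euler scheme for (14). The coefficients are periodic step functions, so the scheme converges as $\eta\to0$, uniformly over time intervals of at most two periods. The added coordinates play no role in this. By (18), there is $\eta_0\le1/2$, independent of $\beta$ and $m$, such that for $\eta\le\eta_0$:

- every period contains at least $p^\ell/(4\eta)$ good steps;
- $|\Phi(t,j+1)P_je_0|\ge\frac1{10}(A/3)^\ell$ whenever $j$ is good and $t$ lies in the next period.

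Let $Q_i$ be the minimum of $q_t$ over period $i$. Then (20) yields
$$Q_{i+1}\ge\frac{\eta\beta\,\Gamma}{1600\,m}\,Q_i,\qquad \Gamma=\mu p^\ell(A/3)^{2\ell}=\Big(\frac{\delta A^2}{18}\Big)^\ell .$$
For $\eta\le1/2$ we have $I-\eta P_tH\ge I-\eta H\ge0$ entrywise. Hence
$$q_t\ge(1-\eta\mu)^{2t}\ge e^{-4\eta\mu t}. \tag{21}$$
In particular $Q_0>0$. Thus $q_t\to\infty$ whenever $1600m/(\beta\Gamma)<\eta\le\eta_0$.

For $\eta>\eta_0$, use a single preconditioner $P$. Since $\|\phi\|_P^2\ge\beta/\Lambda$,
$$\mathbb E\|\theta_{t+1}\|_{P^{-1}}^2\ge\mathbb E\|\theta_t\|_{P^{-1}}^2+\eta\Big(\frac{\eta\beta}{m\Lambda}-2\Big)\mathbb E\|\theta_t\|_H^2 .$$
This grows geometrically once $\beta\ge2m\Lambda/\eta_0$. For large $\beta$, every $\eta>1600m/(\beta\Gamma)$ therefore has a divergent schedule.

**Choice of parameters.** Given $\sigma'<\sigma(\gamma)$, choose $\delta$ so small that $\sigma(\gamma')>\sigma'$. Since $A^2=cN^{\sigma(\gamma')}$ and $R=2(2N+1)/\delta$, we can fix $N$ with $\delta A^2/18\ge R^{\sigma'}$. This fixes $G$. For every $\ell$ we then have $\kappa=R^\ell$ and $\Gamma\ge\kappa^{\sigma'}$, which proves the first alternative of the theorem. For large $\beta$, the remaining learning rates are at most $1/2$, and (21) proves the second.

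For $\sigma'=\sigma$, take $\ell=1$ and $\delta=1/2$. No relay is paused, so we may construct the relay for $\gamma$ itself. Then $\kappa=4(2N+1)$ and $\Gamma\ge c\kappa^\sigma$ for every $N\ge2$. □

### A.4. Proof of Proposition 4

Put $q=(1-1/\Lambda)/2$ and $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Let $P_\pm=(1-q)I\mp qX$. These matrices have eigenvalues $1$ and $1/\Lambda$. We have $H=\operatorname{diag}(1,\mu)$ and $\phi_\pm\phi_\pm^\top=H\pm\sqrt\mu X$.

**(a)** The mean of $P_\pm\phi_\pm\phi_\pm^\top$ is $(1-q)H-q\sqrt\mu\,I$. For small $\mu$, its second diagonal entry is negative. The second coordinate of $\mathbb E\theta_T$ therefore grows geometrically for every $\eta>0$.

**(b)** At $\theta=(x,z)$, use $P_+$ if $xz\ge0$ and $P_-$ otherwise. Put $\zeta=\sqrt{\eta\mu}$, so that $\sqrt C\mu\le\zeta\le\sqrt\mu$. Consider the norm
$$W(x,z)=|z|+\tfrac q2\sqrt{x^2+\zeta^2z^2}.$$
We show that each step multiplies its expectation by at least $1+\eta\mu$.

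By changing signs of coordinates, assume that $x,z\ge0$ and that $P_+$ is used. The next iterate is $\bar\theta\pm\xi$ with equal probabilities, where
$$\bar\theta=\theta-\eta P_+H\theta,\qquad \xi=\eta\sqrt\mu\,\big((1-q)z-qx,\ (1-q)x-qz\big).$$
Since $\bar\theta\ge\big((1-\eta)x,\ (1-\eta\mu)z+\eta qx\big)\ge0$, we have
$$W(\bar\theta)\ge W(\theta)+\tfrac{\eta q}2x-2\eta\mu z .$$
Using $W(\theta)\le x+2z$ and $\mu\le q/4$, this gives
$$W(\bar\theta)\ge(1+\eta\mu)W(\theta)+\eta\big(\tfrac q4x-4\mu z\big). \tag{22}$$
If $x\ge\zeta z$, the last term is nonnegative for large $C$, and convexity of $W$ proves the claim.

If $x<\zeta z$, rescale so that $z=1$, and divide first coordinates by $\zeta$. Then $\bar\theta$ becomes a point $b\in[0,2]\times[1/2,2]$, and $\xi$ becomes $h=\sqrt\eta\,\big((1-q,0)+O(\zeta)\big)$. For small $\mu$, the component $h_\perp$ of $h$ orthogonal to $b$ has length at least $c\sqrt\eta$. The triangle inequality, after reflecting $b-h$ in the line through $b$, gives
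$$\tfrac12\big(\|b+h\|+\|b-h\|\big)\ge\sqrt{\|b\|^2+\|h_\perp\|^2}\ge\|b\|+c\eta .$$
Undoing the scaling, $\mathbb EW(\bar\theta\pm\xi)\ge W(\bar\theta)+cq\eta\zeta z$. For large $C$, this gain exceeds the term $4\eta\mu z$ in (22).

In both cases the claim holds, so $\mathbb EW(\theta_T)\ge(1+\eta\mu)^TW(\theta_0)\to\infty$. □
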